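# LOWER BOUNDS FOR MERIT FUNCTION BASED NEWTON-TYPE METHODS ON STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many Newton-type methods for variational inequalities, among them the QP-free method of Kanzow and Qi, are globalized by monitoring the residual of the Karush-Kuhn-Tucker system. We bound from below the number of steps needed to reduce this residual from $\varepsilon$ to $\varepsilon/10$ from a suitably chosen starting point. The bounds hold for every method that keeps the residual and its linearization within a constant multiple of $\varepsilon$. For the projection onto a polyhedron with $m$ constraints, $2^{\Omega(m)}$ steps can be necessary. With uniformly bounded data, this gives $\varepsilon^{-1/2}$ steps up to a logarithmic factor. For the projection onto the intersection of a disc and a half-plane, $\Omega(\varepsilon^{-1/4})$ steps can be necessary. The proofs count the segments of polygons in a level set of the merit function. For such polygons, on smooth strongly monotone problems with bounded data, the exponent $1/2$ is optimal in general, the exponent $1/4$ is optimal for fixed $m$, and a bounded number of segments suffices for a fixed number of linear constraints.

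**Key Words:** Variational inequality problem, Newton's method, Fischer function, merit function, worst-case complexity, lower bounds.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, let $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable with concave components, and put $X:=\{x\,|\,g(x)\ge0\}$. The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.$$
With $w=(x,z)$ and $L(w):=F(x)-\nabla g(x)z$, its *KKT system* reads
$$L(w)=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0.$$
The Fischer function [10], $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$, turns this system into the equation $\Phi(w)=0$ with merit function $\Psi$, where
$$\Phi(w):=\begin{pmatrix}L(w)\\ \big(\varphi(g_j(x),z_j)\big)_{j=1}^m\end{pmatrix},\qquad \Psi(w):=\tfrac12\|\Phi(w)\|^2 .$$

Facchinei, Fischer, Kanzow and Peng [7] minimize $\Psi$ subject to $z\ge0$ by solving one quadratic program per iteration. Kanzow and Qi [12] replace this quadratic program by one linear system. The convergence results in [12] are asymptotic, and they leave two questions.

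First, can a better regularization, active set rule, subproblem or line search give a polynomial iteration bound, or a linear rate that depends only on bounds for the data? Second, Kanzow and Qi suspect from their experiments that nonlinear constraints are considerably harder than linear ones [12, Section 6]. Is there a theorem behind this impression?

We measure progress by the number of steps needed to bring $\|\Phi\|$ from its initial value $\varepsilon$ down to $\varepsilon/10$. We admit every method for which the residual and its linearized change remain $O(\varepsilon)$; see Definition 3.1. Our results are as follows.

(a) There are projection problems with $m$ linear constraints and rational data of polynomial length, together with starting points, on which every such method needs $2^{\Omega(m)}$ steps. The data are uniformly bounded and the KKT point is strongly regular. In terms of $\varepsilon$, the bound is $\Omega(\varepsilon^{-1/2}/\log^{3/2}(1/\varepsilon))$.

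(b) There are projection problems in the plane, with one linear and one quadratic constraint, on which every such method needs $\Omega(\varepsilon^{-1/4})$ steps from a suitable starting point.

(c) Both results hold for the method of [12] with every choice of its parameters. In (a), the power of the logarithm then becomes $5/2$.

(d) The bounds in (a) and (b) hold for all polygons that stay in a level set $\|\Phi\|=O(\varepsilon)$. For smooth strongly monotone problems with bounded data, such a polygon exists with $O(\min\{\varepsilon^{-1/2},2^m\varepsilon^{-1/4}\})$ segments, and with $2^m+1$ segments if $g$ is affine.

So the first question has a negative answer within this class of methods. The second has a positive answer as far as the level sets of $\Psi$ are concerned: for a fixed number $m\ge2$ of constraints, the exact exponent is $0$ in the linear case and $1/4$ in the nonlinear case.

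The closest earlier result that we know is due to Dussault, Frappier and Gilbert [5]. They show that one particular globalization of the Newton-min method can need $m$ iterations on a linear complementarity problem of order $m$. Growing iteration counts of primal-dual active set methods are studied in [18], and lower bounds for second-order methods on nonconvex problems in [3]. We know of no earlier superpolynomial bound that holds for damped semismooth Newton methods on monotone problems independently of the line search.

Exponential bounds for pivoting methods go back to Klee and Minty [13], Murty [17] and Fathi [9]. Solution paths of parametric quadratic programs with exponentially many pieces are given in [11, 14]. Such paths do not by themselves restrict a Newton method, which need not follow them. We construct a path whose bends are all wider than the level set around it.

The idea of counting segments in a neighbourhood of a path comes from interior-point theory [1, 2]. Our construction uses the absolute value form of a complementarity problem [15] and the iterated tent map, as in [20]. Result (b) quantifies a known effect of curved valleys on merit functions; see Maratos [16] and Deuflhard [4]. An analogue of the first bound in (d), for the duality gap along the Lasso path, is proved in [14].

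Section 2 collects background material, and Section 3 defines the class of methods. The lower bounds for linear and nonlinear constraints are proved in Sections 4 and 5. Section 6 contains the upper bounds, and Section 7 some final remarks.

Regarding notation, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $g'$ is the Jacobian of $g$, and $\nabla g$ is its transpose. The operations $\min$, $\max$ and $|\cdot|$ act componentwise on vectors.

## 2 Mathematical Background

The first two inequalities below are a weak form of a result of Tseng [21]. The third is immediate from the definition of $\varphi$.

**Proposition 2.1** *For all $a,b\in\mathbb R$,*
$$|\min\{a,b\}|\le2|\varphi(a,b)|,\qquad|\varphi(a,b)|\le4|\min\{a,b\}|,\qquad\min\{a,b\}\ge-\varphi(a,b).$$

We also use that $\varphi$ is Lipschitz continuous with constant $2$ in each argument.

We call $H$ a *Newton matrix* at $w$ if, for all $d=(d_x,d_z)$,
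$$Hd=\begin{pmatrix}L'(w)d\\ \big(a_j\nabla g_j(x)^Td_x+b_j(d_z)_j\big)_{j=1}^m\end{pmatrix},$$
where the numbers $a_j,b_j$ satisfy
$$a_j,b_j\in[-2,0],\qquad a_j+b_j\le-\tfrac12,\qquad|a_jg_j(x)+b_jz_j|\le2|\varphi(g_j(x),z_j)|.\tag{1}$$

**Proposition 2.2** *Every element of the generalized Jacobian $\partial\Phi(w)$ is a Newton matrix at $w$. The same holds for the generalized Jacobian of $\Phi_{\min}(w):=(L(w),-\min\{g(x),z\})$.*

**Proof.** By [6], see also [12, Proposition 2.1], the elements of $\partial\Phi(w)$ have the stated form with $(a_j+1)^2+(b_j+1)^2\le1$ and $a_jg_j(x)+b_jz_j=\varphi(g_j(x),z_j)$. For $\Phi_{\min}$ we have $a_j,b_j\le0$, $a_j+b_j=-1$ and $a_jg_j(x)+b_jz_j=-\min\{g_j(x),z_j\}$. In both cases (1) follows. $\square$

We next record what we need about Algorithm 3.1 of [12], which we call the *Kanzow-Qi method*. At an iterate $w=(x,z)$ with $z\ge0$, it selects $H\in\partial\Phi(w)$ and the index set
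$$J:=\big\{j\,\big|\,z_j\le\min\{\delta,c\sqrt{\|\Phi(w)\|}\}\big\},$$
where $c,\delta>0$ are parameters. It computes the minimizer $\bar d$ of $\|\Phi(w)+Hd\|^2+\rho(\Psi(w))\|d\|^2$ subject to $(d_z)_J=0$, where $\rho$ is a forcing function. Comparison with $d=0$ gives
$$\|H\bar d\|\le2\|\Phi(w)\|.\tag{2}$$
The next iterate is
$$w^+=w+\tau\bar d-(0,\tilde z)\tag{3}$$
for some $\tau\in(0,1]$. Here $\tilde z_j=0$ for $j\notin J$. For $j\in J$, one has $\tilde z_j=\tau z_j$ in a *fast step* and $\tilde z_j=\tau\min\{z_j,\partial\Psi(w)/\partial z_j\}$ in a *safe step*, with $\nabla\Psi(w)=H^T\Phi(w)$.

All iterates satisfy $z^k\ge0$ and $\Psi(w^k)\le\Psi(w^0)$. These facts also hold for the nonmonotone variant in [12, Section 6], and we use no others.

## 3 The Class of Methods

Throughout, $w^0$ is the starting point and $\varepsilon:=\|\Phi(w^0)\|>0$.

**Definition 3.1** Let $\Gamma,K\ge1$.

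(a) A sequence $w^0,w^1,\dots$ is of *Newton type with constant $\Gamma$* if there are Newton matrices $H_k$ at $w^k$ such that, for all $k$,
$$\|\Phi(w^k)\|\le\Gamma\varepsilon\quad\text{and}\quad\|H_k(w^{k+1}-w^k)\|\le\Gamma\varepsilon .$$

(b) A sequence $w^0,\dots,w^N$ is a *$K$-polygon* if $\|\Phi\|\le K\varepsilon$ on each segment $[w^k,w^{k+1}]$. It is *successful* if $\|\Phi(w^N)\|\le\varepsilon/10$. The least number of segments of a successful $K$-polygon is denoted by $N_K(w^0)$, with $N_K(w^0)=\infty$ if there is none.

Part (a) puts no restriction on the work done in one iteration, and it does not require $z^k\ge0$.

It holds with $\Gamma=2$ whenever the directions satisfy $\|\Phi(w^k)+H_kd^k\|\le\|\Phi(w^k)\|$, the stepsizes lie in $[0,1]$, and $\Psi(w^k)\le\Psi(w^0)$. This covers exact and inexact damped Newton methods, Levenberg-Marquardt methods with any positive semidefinite regularization, and trust-region methods. It also covers versions with constraints in the subproblem, such as [7].

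By Proposition 2.1, the corresponding methods for $\Phi_{\min}$ are covered with $\Gamma=8$. Gradient steps with stepsize at most one may be mixed in if $\Gamma$ is enlarged by a multiple of $\sup_k\|H_k\|^2$.

A line search tests only the end point of a step. The next result shows that, for the problems we shall use, a step of Newton type cannot pass over a ridge of $\Psi$.

**Lemma 3.2** *Let $F$ be affine and let each $g_j$ be a concave polynomial of degree at most two. Then every finite sequence of Newton type with constant $\Gamma$ is a $30\Gamma$-polygon.*

**Proof.** Put $r:=\Gamma\varepsilon$, $w:=w^k$, $d:=w^{k+1}-w^k$ and $H:=H_k$, and let $t\in[0,1]$. Since $L$ is quadratic,
$$L(w+td)=(1-t^2)L(w)+t(1-t)L'(w)d+t^2L(w+d).$$
Hence $\|L(w+td)\|\le2r$.

Write $g_j(t),z_j(t),\varphi_j(t)$ for the values at $w+td$, and put $\mu_j:=\min\{g_j(t),z_j(t)\}$. If $\mu_j<0$, concavity and Proposition 2.1 give $|\mu_j|\le|\varphi_j(0)|+|\varphi_j(1)|$.

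Now let $\mu_j\ge0$, and let $(Hd)_j$ be the component of $Hd$ belonging to constraint $j$. Concavity gives $g_j(t)\le g_j(0)+t\nabla g_j(x)^Td_x$. Together with (1), this yields
$$\tfrac12\mu_j\le-a_jg_j(t)-b_jz_j(t)\le-a_jg_j(0)-b_jz_j(0)-t(Hd)_j\le2|\varphi_j(0)|+|(Hd)_j| .$$

In both cases $|\mu_j|\le4|\varphi_j(0)|+|\varphi_j(1)|+2|(Hd)_j|$, so that $\|\mu\|\le7r$. Proposition 2.1 now gives $\|\Phi(w+td)\|\le2r+28r$. $\square$

## 4 Linear Constraints

We construct a problem in which one multiplier $\theta$ has to move from $0$ to $1$ while having very little influence on the residual. The other multipliers are tied closely to $\theta$, and the last two of them oscillate exponentially often.

Let $\ell\ge4$ be an integer, let $K\ge1$, and let $\varepsilon>0$ satisfy
$$768\,K\,\ell^{3/2}\,2^\ell\sqrt\varepsilon\le1.\tag{4}$$
Put
$$\kappa:=\lceil\sqrt\ell\,\rceil^2\in[\ell,4\ell],\qquad q:=\frac{\kappa-1}{\kappa+1},\qquad p:=\frac{\sqrt\varepsilon}2,\qquad h_i:=\frac{p\sqrt\kappa}2\Big(\frac q2\Big)^{i-1}.$$
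By (4), $192K\kappa^{3/2}2^\ell p\le1$. Moreover, $q^{\ell-1}\ge(1+\frac2{\ell-1})^{-(\ell-1)}>\frac18$. Consequently
$$6\kappa^2K\varepsilon<h_\ell\qquad\text{and}\qquad7p\kappa^{3/2}\le\tfrac12.\tag{5}$$

Split $\mathbb R^{2\ell}$ into $\ell$ blocks of length two. Let $e_i$ and $f_i$ have the entries $(1,1)$ and $(1,-1)$, respectively, in block $i$ and zeros elsewhere. These $2\ell$ vectors are mutually orthogonal. The symmetric matrix
$$Q:=\frac q2\sum_{i=1}^{\ell-1}\big(f_{i+1}e_i^T+e_if_{i+1}^T\big)$$
satisfies $Qe_i=qf_{i+1}$ and $Qf_{i+1}=qe_i$ for $i<\ell$, and $Qf_1=Qe_\ell=0$. Its eigenvalues are therefore $q$, $0$ and $-q$.

Let $B$ be the symmetric matrix that acts on the three eigenspaces as multiplication by $\kappa^{-1}$, $\kappa^{-1/2}$ and $1$, respectively. Then
$$\kappa(I+Q)B^2=I-Q,\qquad\|B\|=1,\qquad\|B^{-1}\|=\kappa,\qquad Bf_1=\kappa^{-1/2}f_1.\tag{6}$$

We take $n=m=2\ell+2$ and write $x=(\xi,\eta,y)$ and $z=(\zeta,\theta,\nu)$ with $\xi,\zeta\in\mathbb R^{2\ell}$. The problem is given by
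$$F(x):=\begin{pmatrix}\xi\\ \eta\\ y+2\end{pmatrix},\qquad g(x):=\begin{pmatrix}B\xi+\bar s\\ y-pf_1^T\xi+p\eta-\frac52p^2\\ y\end{pmatrix},\qquad\bar s:=\frac1\kappa(I+Q)^{-1}\sum_{i=1}^\ell h_if_i.\tag{7}$$
Thus VIP$(X,F)$ asks for the projection of $(0,0,-2)$ onto a polyhedron, and
$$L(w)=(\xi-B\zeta+p\theta f_1,\ \ \eta-p\theta,\ \ y+2-\theta-\nu).$$

The matrix $g'$ is block triangular and nonsingular, with $\|g'\|\le2$. Its rows have lengths between $\frac12$ and $2$. For the rows of $B$, this holds because each coordinate vector has inner product $\pm\frac12$ with one of the unit vectors $\frac12(e_i-f_{i+1})$, which $B$ leaves fixed.

For $\theta\in\mathbb R$ define
$$T_1(\theta):=2\theta-1,\qquad T_{i+1}(\theta):=2|T_i(\theta)|-1,\qquad u(\theta):=\sum_{i=1}^\ell h_iT_i(\theta)f_i .$$
Let $w(\theta)$ be the point with this value of $\theta$ and with
$$\zeta(\theta):=\max\{u(\theta),0\},\quad\xi:=B\zeta(\theta)-p\theta f_1,\quad\eta:=p\theta,\quad y:=0,\quad\nu:=2-\theta .$$
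Note that $f_i^T\zeta(\theta)=h_iT_i(\theta)$.

**Lemma 4.1** *The point $w^*:=w(1)$ is the unique KKT point of (7). It is strongly regular and strictly complementary. The point $w^0:=w(0)$ satisfies $z^0\ge0$ and $\|\Phi(w^0)\|=\varepsilon$. Both points have norm at most $3$.*

**Proof.** Put $\chi(\theta):=2h_1\theta f_1-\sum_ih_if_i$. Since $|u(\theta)|=\sum_ih_i|T_i(\theta)|e_i$ and $qh_i=2h_{i+1}$, we have
$$u(\theta)=Q|u(\theta)|+\chi(\theta).\tag{8}$$
Moreover, (6) shows that, for every $\zeta\in\mathbb R^{2\ell}$,
$$\kappa(I+Q)\big(B(B\zeta-p\theta f_1)+\bar s\big)=(I-Q)\zeta-\chi(\theta).\tag{9}$$
For $\zeta=\zeta(\theta)$, the right-hand side equals $(I+Q)\max\{-u(\theta),0\}$ by (8). Hence $B\xi+\bar s=\kappa^{-1}\max\{-u(\theta),0\}$ at $w(\theta)$, and the first $2\ell$ complementarity conditions hold there.

We also have $L(w(\theta))=0$ and $f_1^T\xi=\kappa^{-1/2}h_1(2\theta-1)-2p\theta=-p(\theta+\frac12)$. Therefore
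$$g_{m-1}=2p^2(\theta-1)=\tfrac\varepsilon2(\theta-1)\quad\text{and}\quad g_m=0\qquad\text{at }w(\theta).\tag{10}$$
It follows that $\Phi(w(1))=0$ and $\|\Phi(w(0))\|=\varphi(-\varepsilon/2,0)=\varepsilon$.

Strict complementarity holds because $T_i(1)=1$ for all $i$ and $\theta=\nu=1$ at $w^*$. Uniqueness and strong regularity follow from $F'=I$ and the nonsingularity of $g'$; see [19]. The norm bounds follow from $\|u(\theta)\|\le p\sqrt\kappa$ for $\theta\in[0,1]$ and from (5). $\square$

The next lemma shows that the level sets of $\Psi$ are thin around this curve.

**Lemma 4.2** *Let $w=(\xi,\eta,y,\zeta,\theta,\nu)$ be arbitrary and put $r:=\|\Phi(w)\|$. Then:*

*(a) $|f_i^T\zeta-h_iT_i(\theta)|\le6\kappa^2r$ for $i=1,\dots,\ell$.*

*(b) If $r\le\varepsilon/10$, then $\theta>\frac14$.*

**Proof.** (a) Put $s:=B\xi+\bar s$ and $\mu:=\min\{s,\zeta\}$, so that $\|\mu\|\le2r$. The vectors $\zeta':=\zeta-\mu$ and $s':=s-\mu$ are nonnegative and complementary. If $L_\xi$ denotes the first block of $L(w)$, then
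$$s'=B(B\zeta'-p\theta f_1)+\bar s+\omega,\qquad\omega:=BL_\xi+(B^2-I)\mu,\qquad\|\omega\|\le3r .$$
Let $u':=\zeta'-\kappa s'$. Then $|u'|=\zeta'+\kappa s'$ and $\zeta'=\max\{u',0\}$, and (9) gives
$$u'=Q|u'|+\chi(\theta)-\kappa(I+Q)\omega .$$
Subtracting (8) and using $\|Q\|=q$, we obtain
$$\|u'-u(\theta)\|\le\kappa\,\frac{1+q}{1-q}\,\|\omega\|\le3\kappa^2r .$$
Hence $\|\zeta-\zeta(\theta)\|\le3\kappa^2r+2r\le4\kappa^2r$. Since $\|f_i\|=\sqrt2$, part (a) follows.

(b) We express $\xi$ and $\eta$ through $L(w)$ and apply part (a) with $i=1$. By (10) and (5),
$$\big|g_{m-1}(x)-y-\tfrac\varepsilon2(\theta-1)\big|\le p\,(6\kappa^{3/2}+\sqrt2+1)\,r\le7p\kappa^{3/2}r\le\tfrac r2 .$$
Suppose that $\theta\le\frac14$. By Proposition 2.1, $g_{m-1}(x)\ge-r$ and $y\ge-r$. The last component of $L$ then gives $\nu\ge\frac74-2r>2r$. Since $\min\{y,\nu\}\le2r$, it follows that $y\le2r$. Thus
$$\tfrac38\varepsilon\le\tfrac\varepsilon2(1-\theta)\le\tfrac72r\le\tfrac7{20}\varepsilon,$$
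which is false. $\square$

We can now prove the main result.

**Theorem 4.3** *Let $\ell\ge4$, $K\ge1$ and $\varepsilon$ satisfy (4). Then problem (7), with $n=m=2\ell+2$ and the starting point $w^0=w(0)$, has*
$$N_K(w^0)>2^{\ell-4}.$$
*In particular, if $K\ge30\Gamma$, every sequence of Newton type with constant $\Gamma$ that starts at $w^0$ satisfies $\|\Phi(w^k)\|>\varepsilon/10$ for all $k\le2^{\ell-4}$.*

**Proof.** By induction on $i$, the function $T_i$ takes the values $\pm1$ alternately at the multiples of $2^{1-i}$ in $[0,1]$ and is affine between them. Put $\theta_j:=j2^{1-\ell}$ for $j=0,\dots,2^{\ell-3}$.

On a successful $K$-polygon, the coordinate $\theta$ starts at $0$ and ends above $\frac14$ by Lemma 4.2 (b). So it takes every value $\theta_j$. At any point of the polygon with $\theta=\theta_j$, Lemma 4.2 (a) and (5) show that $f_\ell^T\zeta$ is nonzero and has the sign of $T_\ell(\theta_j)$.

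Suppose that $\theta$ takes three of these values on one segment. Then it takes three consecutive ones, so $f_\ell^T\zeta$ changes its sign twice on the segment. This is impossible for an affine function. Hence the number $N$ of segments satisfies $2N\ge2^{\ell-3}+1$.

The last statement follows from Lemma 3.2. $\square$

For fixed $K$ and small $\varepsilon$, the largest $\ell$ allowed by (4) gives $m=O(\log(1/\varepsilon))$ and
$$N_K(w^0)=\Omega\Big(\frac{\varepsilon^{-1/2}}{K\log^{3/2}(1/\varepsilon)}\Big).\tag{11}$$

For given $\ell$, we may instead take for $p$ the largest power of two allowed by (4). Since $\kappa$ is a square and $B$ is a quadratic polynomial in $Q$, the data and $w^0$ are then rational, of length polynomial in $\ell$ and $\log K$. So the number of steps is superpolynomial in the input length even if the residual may grow by the factor $K=2^m$.

The Kanzow-Qi method needs a separate argument, because its fast step may set multipliers of size $\sqrt\varepsilon$ to zero.

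**Corollary 4.4** *Let $\ell\ge4$ and $2^{\ell+22}\ell^{5/2}\sqrt\varepsilon\le1$. For every choice of the parameters and of the forcing function, the Kanzow-Qi method applied to (7) from $w^0$ satisfies $\|\Phi(w^k)\|>\varepsilon/10$ for all $k\le2^{\ell-4}$.*

**Proof.** The hypothesis implies (4) with $K=4500\ell$. So it suffices to show that the iterates are of Newton type with constant $150\ell$. From $\|g'\|\le2$ and (1) we get $\|H\|\le5$.

In a safe step, $z\ge0$ implies $\|\tilde z\|\le\|H^T\Phi(w)\|\le5\varepsilon$.

In a fast step, we have $\tilde z=(\tilde\zeta,\tilde\theta,\tilde\nu)\ge0$. Since $L$ is affine, (3) gives
$$(B\tilde\zeta-p\tilde\theta f_1,\ p\tilde\theta,\ \tilde\theta+\tilde\nu)=\nabla g\,\tilde z=L(w^+)-L(w)-\tau L'\bar d .$$
By (2), the right-hand side has norm at most $4\varepsilon$. Hence $\tilde\theta+\tilde\nu\le4\varepsilon$, and then $\|B\tilde\zeta\|\le6\varepsilon$. By (6), $\|\tilde z\|\le6\kappa\varepsilon+4\varepsilon\le7\kappa\varepsilon$.

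In both cases, $\|H(w^+-w)\|\le2\varepsilon+35\kappa\varepsilon\le150\ell\varepsilon$. $\square$

**Remark 4.5** Eliminating $x$ from $L(w)=0$ turns (7) into a linear complementarity problem in $z$ with the symmetric positive definite matrix $g'\nabla g$. Its residuals and Newton steps lift to the affine space $\{L=0\}$, which contains $w^0$. Hence Theorem 4.3 also applies to this complementarity problem. In particular, it gives an exponential lower bound for the Newton method based on the Fischer function and for the Newton-min method, with any stepsizes in $[0,1]$ that do not increase the respective residual.

## 5 Nonlinear Constraints

The previous example needs more constraints as $\varepsilon$ decreases. We now show that two constraints suffice for a polynomial lower bound in $1/\varepsilon$ if one of them is curved.

Let $p>0$ be small, write $x=(\xi,y)\in\mathbb R^2$ and $z=(\theta,\nu)$, and put
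$$F(x):=\begin{pmatrix}\xi\\ y+5\end{pmatrix},\qquad g_1(x):=y-\frac{y^2}2-\frac{(\xi-p)^2}2+\frac{p^2}{32},\qquad g_2(x):=y.\tag{12}$$
The set $X$ is a disc of radius close to one with a thin cap removed. We have
$$L(w)=\big((1+\theta)\xi-p\theta,\ \ (1+\theta)y+5-\theta-\nu\big).$$
The unique KKT point is $x^*=(\frac34p,0)$, $z^*=(3,2)$. The constraint gradients $(\frac p4,1)$ and $(0,1)$ are linearly independent there, and $\nabla_xL$ is positive definite. So this point is strongly regular.

We start at $w^0:=(\frac p2,0,1,4)$. Then $\varepsilon=\varphi(-\frac3{32}p^2,1)$, so that
$$\tfrac3{32}p^2\le\varepsilon\le\tfrac1{10}p^2\tag{13}$$
for small $p$. Every sufficiently small $\varepsilon>0$ arises in this way. Let $\Sigma$ denote the strip $\{w\,|\,\frac12\le\theta\le\frac32\}$.

**Lemma 5.1** *The following statements hold for all sufficiently small $p$.*

*(a) If $w\in\Sigma$ and $\|\Phi(w)\|\le\varepsilon$, then $\nu\ge3$ and $\|\Phi(w)\|>\varepsilon/10$.*

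*(b) For every $K\ge1$, a $K$-polygon that starts at $w^0$ and leaves $\Sigma$ has at least $\varepsilon^{-1/4}/(10\sqrt K)$ segments.*

**Proof.** For $w\in\Sigma$, the first component of $L$ gives
$$\Big|\xi-\frac{p\theta}{1+\theta}\Big|\le\|\Phi(w)\|.\tag{14}$$

(a) Put $r:=\|\Phi(w)\|$. Since $y\ge-r$, the second component of $L$ gives $\nu\ge\frac72-\frac72r\ge3$. Hence $y\le2r$. By (14), $|\xi-p|\ge\frac25p-r$. Therefore
$$-r\le g_1(x)\le2r-\big(\tfrac2{25}-\tfrac1{32}\big)p^2+O(p^3).$$
For small $p$, this implies $r\ge0.016\,p^2>\varepsilon/10$.

(b) Consider a segment in $\Sigma$ on which $\|\Phi\|\le K\varepsilon$, and let $\Delta\xi$ and $\Delta\theta$ be its increments. Parametrize it by $[0,1]$. The first component of $L$ is then a quadratic polynomial with leading coefficient $\Delta\theta\,\Delta\xi$. Its values at $0,\frac12,1$ show that $|\Delta\theta\,\Delta\xi|\le8K\varepsilon$.

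On the other hand, (14) at the two end points gives $|\Delta\xi|\ge\frac4{25}p|\Delta\theta|-2K\varepsilon$. Since $|\Delta\theta|\le1$, we get
$$\tfrac4{25}\,p\,(\Delta\theta)^2\le10K\varepsilon\le Kp^2,\qquad\text{that is,}\qquad|\Delta\theta|\le\tfrac52\sqrt{Kp}.$$
Cut the polygon where it first meets the boundary of $\Sigma$. Up to this point $\theta$ has changed by $\frac12$, which takes at least $1/(5\sqrt{Kp})$ segments. Finally, $p\le4\sqrt\varepsilon$ by (13). $\square$

**Theorem 5.2** *For all sufficiently small $\varepsilon$ and all $K\ge1$, problem (12) with the starting point $w^0$ has*
$$N_K(w^0)\ge\frac{\varepsilon^{-1/4}}{10\sqrt K}.$$
*With $K=30\Gamma$, this bounds the number of steps that a sequence of Newton type with constant $\Gamma$ needs to reach $\|\Phi\|\le\varepsilon/10$. If $c\sqrt\varepsilon<\frac12$, the Kanzow-Qi method needs at least $\varepsilon^{-1/4}/80$ iterations for this.*

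**Proof.** By Lemma 5.1 (a), a successful polygon ends outside $\Sigma$. So Lemma 5.1 (b) and Lemma 3.2 give the first two statements.

At an iterate of the Kanzow-Qi method in $\Sigma$, both multipliers are at least $\frac12$, and hence $J=\emptyset$. By (2) and (3), the iterates up to and including the first one outside $\Sigma$ are of Newton type with constant $2$. They form a $60$-polygon, and Lemma 5.1 applies. $\square$

## 6 Sharpness of the Bounds

We now show that the exponents in our lower bounds for $N_K$ cannot be increased.

**Assumption 6.1** There is a number $\Lambda\ge1$ with the following properties.

(a) $F$ is strongly monotone with modulus $1/\Lambda$, and each $g_j$ is concave.

(b) $F'$ and $g''$ are Lipschitz continuous with constant $\Lambda$.

(c) There is a KKT point $w^*$, and the norms of $w^0$, $w^*$, $F'(x^*)$, $g(x^*)$, $g'(x^*)$ and $g''(x^*)$ are at most $\Lambda$.

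(d) $z^0\ge0$ and $0<\varepsilon\le1$.

Problems (7) and (12) satisfy this assumption with $\Lambda=5$.

**Theorem 6.2** *Under Assumption 6.1 there is a constant $K$, depending only on $\Lambda$, such that:*

*(a) $N_K(w^0)\le\lceil\varepsilon^{-1/2}\rceil+1$;*

*(b) $N_K(w^0)\le2^m\lceil\varepsilon^{-1/4}\rceil+1$;*

*(c) $N_K(w^0)\le2^m+1$ if $g$ is affine.*

*The polygons can be chosen with $z\ge0$.*

**Proof.** The letter $C$ denotes constants that depend only on $\Lambda$.

*Step 1: Reduction to a quadratic model.* Put $G(w):=(L(w),g(x))$. By Assumption 6.1 (a),
$$(G(w)-G(w'))^T(w-w')\ge\|x-x'\|^2/\Lambda\qquad\text{whenever }z,z'\ge0.\tag{15}$$
For $w=w^0$ and $w'=w^*$, the left-hand side is at most
$$L(w^0)^T(x^0-x^*)+g(x^0)^Tz^0-g(x^0)^Tz^*.$$
By Proposition 2.1, each of these three terms is at most $C\varepsilon$. Hence $\|x^0-x^*\|^2\le C\varepsilon$.

Replace $F$ and $g$ by their Taylor polynomials at $x^*$ of degrees one and two, respectively, and mark the resulting maps by a tilde. The model problem has the KKT point $w^*$, and $\tilde G$ satisfies (15). On any ball whose radius depends only on $\Lambda$,
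$$\|\Phi(w)-\tilde\Phi(w)\|\le C\|x-x^*\|^2.\tag{16}$$
In particular, $\|\tilde\Phi(w^0)\|\le C\varepsilon$.

*Step 2: A regularized path.* Put
$$\mu:=\min\{\tilde g(x^0),z^0\},\qquad\hat w:=(x^0,z^0-\mu),\qquad\omega:=(\tilde L(\hat w),\mu).$$
Then $\|\omega\|\le C\varepsilon$, and $\|\Phi\|\le C\varepsilon$ on $[w^0,\hat w]$. This will be the first segment of the polygon.

For $\lambda>0$ and $s\in[0,1]$, consider the system
$$\tilde G(w)+\lambda(w-\hat w)-(1-s)\omega=(0,v),\qquad z\ge0,\quad v\ge0,\quad z^Tv=0.\tag{17}$$
It is a variational inequality with a continuous, strongly monotone map on $\mathbb R^n\times\mathbb R^m_+$. Hence it has exactly one solution $w(s)$, $v(s)$; see [8, Theorem 2.3.3]. By construction, $w(0)=\hat w$.

Applying (15) for $\tilde G$ to $w(1)$ and $w^*$ gives
$$\|x(1)-x^*\|^2/\Lambda\le-\lambda\,(w(1)-\hat w)^T(w(1)-w^*).$$
So $w(1)$ lies in the ball with diameter $[\hat w,w^*]$, and $\|x(1)-x^*\|^2\le C\lambda$. By (16) and (17), $\|\Phi(w(1))\|\le C_1\lambda$, where $C_1$ depends only on $\Lambda$. We fix $\lambda:=\varepsilon/(10C_1)$, so that $\|\Phi(w(1))\|\le\varepsilon/10$.

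Now let $(w,v)$ and $(w',v')$ solve (17) for the parameters $s$ and $s'$. Subtracting the two systems and using (15) yields
$$\|x-x'\|^2/\Lambda+\lambda\|w-w'\|^2+z^Tv'+v^Tz'\le|s-s'|\,\|\omega\|\,\|w-w'\| .$$
All terms on the left are nonnegative. Therefore
$$\|w-w'\|\le C|s-s'|,\qquad\|x-x'\|^2+z^Tv'+v^Tz'\le C\varepsilon|s-s'|^2.\tag{18}$$

*Step 3: Chords of the path.* For $t\in[0,1]$ put $w_t:=(1-t)w+tw'$ and $v_t:=(1-t)v+tv'$. By (18), $\|w_t\|\le C$ and $\|x_t-x^*\|^2\le C\varepsilon$.

The map $\tilde G$ is quadratic, and it is affine in $z$ for fixed $x$. Hence $\tilde G(w_t)$ differs from $(1-t)\tilde G(w)+t\tilde G(w')$ by at most $C\|x-x'\|\,\|w-w'\|$. The difference is zero if $g$ is affine. Moreover,
$$\|\min\{v_t,z_t\}\|^2\le v_t^Tz_t\le z^Tv'+v^Tz'.$$
Combining these facts with (16)–(18) and Proposition 2.1, we obtain
$$\|\Phi(w_t)\|\le C\varepsilon+C\sqrt\varepsilon\,|s-s'|^2+4\sqrt{z^Tv'+v^Tz'},\tag{19}$$
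where the middle term is absent if $g$ is affine.

*Step 4: Counting.* If $|s-s'|\le\sqrt\varepsilon$, then (18) bounds the right-hand side of (19) by $C\varepsilon$. An equidistant subdivision of $[0,1]$ therefore proves (a).

For $I\subseteq\{1,\dots,m\}$, let $S_I$ be the set of all $s\in[0,1]$ with $v_j(s)=0$ for $j\in I$ and $z_j(s)=0$ for $j\notin I$. These $2^m$ sets are closed and cover $[0,1]$. The last term of (19) vanishes if $s$ and $s'$ lie in the same set $S_I$.

Every interval $[\alpha,\beta]\subseteq[0,1]$ can be crossed in at most $2^m$ moves between such pairs. Indeed, given $s\in[\alpha,\beta)$, some $S_I$ contains a sequence that decreases strictly to $s$, and hence contains $s$. We move to $\max(S_I\cap[\alpha,\beta])>s$. The same set $I$ cannot be selected again in this interval.

Applying this to $\lceil\varepsilon^{-1/4}\rceil$ intervals of equal length proves (b). Applying it to the whole of $[0,1]$ proves (c). $\square$

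For $\Lambda=5$ and any sufficiently large fixed $K$, the worst-case values of $N_K$ under Assumption 6.1 are thus as follows.

| Constraints | Lower bound | Upper bound |
|---|---|---|
| any number, linear or concave | $\Omega(\varepsilon^{-1/2}/\log^{3/2}(1/\varepsilon))$ | $O(\varepsilon^{-1/2})$ |
| at most $m$ concave, with $m\ge2$ fixed | $\Omega(\varepsilon^{-1/4})$ | $O(\varepsilon^{-1/4})$ |
| at most $m$ linear, supremum over $\varepsilon$ | $\Omega(2^{m/2})$ | $2^m+1$ |

## 7 Final Remarks

The obstruction found here lies in the level sets of the merit function. It cannot be removed from the Kanzow-Qi method by another forcing function or line search, nor by returning to the quadratic subproblems of [7]. On our examples, a faster method must leave the class of Definition 3.1. For instance, it may let the residual grow by a large factor, or it may solve the full linearized variational inequality, which finishes problem (7) in one step.

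Three limitations should be stated. The lower bounds are worst-case results for constructed starting points, and the regularity constants of the KKT points deteriorate as $\varepsilon\to0$. Theorem 6.2 asserts the existence of short polygons and does not provide a Newton-type method that finds them, so a particular algorithm may be slower still. Finally, we do not know whether the logarithmic factor in (11) can be removed, or which base between $\sqrt2$ and $2$ is correct for linear constraints.
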